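# Extracting Unmeasured Mechanisms from Heterogeneous Effects: Mediation Analysis with Link-Specific Moderators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mediators are unmeasured, heterogeneous treatment effects are usually read as qualitative evidence about mechanisms. We show that the conditional average treatment effect alone can determine the size of every mechanism. The premise is that moderators act on particular links of the causal paths, and that some unknown signed average of a moderator's levels switches each of its mechanisms off. We give two further conditions that suffice for identification, and that are necessary when the same averages serve all mechanisms. Neither the number of mechanisms nor the assignment of moderators must be known. In particular, under this premise, all path-specific effects are identified in an additive acyclic network with a separate moderator on each link, even with unmeasured pre- and post-treatment confounders. For scalar links that level off at infinity, the moderators can be unknown, linearly independent indices of the covariates, given full support or analyticity. Finally, we construct finite-sample confidence intervals of root-$N$ length in factorial experiments with bounded outcomes. These require separated moderator sets and known bounds on the number of mechanisms, the moderators per mechanism, and the variation of the averaging weights.

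## 1 Introduction

Can an experiment reveal how much of an effect passes through a mechanism that nobody measured? *Explicit* mediation analysis puts a number on the indirect effect, but it uses the mediator, a proxy for it, or a manipulation known to fix it. *Implicit* analysis asks whether the treatment effect varies with a moderator. It needs no mediator, but its conclusions are understood to be qualitative. It is also very common: in a survey of three political science journals, 82% of the articles that report heterogeneous treatment effects (HTEs) interpret them as evidence about mechanisms (Fu and Slough 2024).

Fu (2024) connects the two approaches. He regresses subgroup effects on the outcome against subgroup effects on the mediator, assuming that the latter are uncorrelated with the direct effects. The mediator must still be measured. His conclusion leaves open post-treatment confounders and correlated mechanisms, and calls for further bridges between moderation and mediation.

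This paper shows when moderation alone identifies mediation. The reason is that effects multiply along a path and add across paths. Moderators on the same path therefore interact, and comparing interactions of successive orders reveals the level of the path's effect. There are four main results.

1. **One mechanism.** Suppose two independent and sufficiently rich moderators act on the two links of a mechanism. If the direct effect is additive in them and uncorrelated with both links, an explicit formula gives the average causal mediation effect (ACME) from treatment effects on the outcome alone (Proposition 1).
2. **All mechanisms.** Suppose each mechanism can be switched off by signed averages of its moderators' levels, which we call *gates*. Theorem 1 gives a criterion for recovering an unknown number of mechanisms whose moderator sets are unknown and may overlap. The criterion is exact when the mechanisms share their gates. It holds in every additive acyclic network with gates and a separate moderator on each link.
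3. **No excluded covariate.** In networks with scalar links, every covariate may moderate every link. It suffices that the links are saturating functions of linearly independent indices, with full support or analyticity (Theorem 2).
4. **Inference.** If the moderator sets are separated and the gates are bounded, the mechanisms are a Lipschitz function of the conditional average treatment effect (Theorem 3). In factorial experiments with bounded outcomes and gates of bounded variation, this yields finite-sample confidence intervals of root-$N$ length (Theorem 4).

The algebra of the scalar two-factor case is classical, and Section 2.4 credits it. To our knowledge, the general identification criterion and the accompanying inference results are new. All proofs are in the Supplementary Information (SI).

## 2 Causal Mediation Framework

### 2.1 Running Example

A mailer $T$ may raise turnout $Y$ through felt social pressure $M$, which is not measured. The researcher crosses the mailer with two fair coin flips. The first, $W$, changes its wording and hence its effect $\gamma$ on pressure. The second, $Z$, changes how visible voting is and hence the effect $\beta$ of pressure on turnout. With a constant direct effect $\delta$, the conditional average treatment effect (CATE) is

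$$\tau(w,z)=\delta+\gamma(w)\beta(z).$$

The main effect of $W$ on $\tau$ is $\Delta\gamma\,\mathbb E\beta$, where $\Delta$ is the difference between the two levels. The main effect of $Z$ is $\Delta\beta\,\mathbb E\gamma$, and the interaction is $\Delta\gamma\,\Delta\beta$. If the interaction is nonzero,

$$\text{ACME}=\mathbb E\gamma\;\mathbb E\beta=\frac{(\text{main effect of }W)\times(\text{main effect of }Z)}{\text{interaction}}.\tag{1}$$

Suppose the CATEs in cells $(0,0),(0,1),(1,0),(1,1)$ are 3, 9, 5 and 17 percentage points. The ACME is then $5\times9/6=7.5$, out of a total effect of 8.5. The mechanism is active in all four cells.

### 2.2 Causal Decomposition

Let $X=(X_1,\dots,X_d)$ be pre-treatment moderators. Each $X_j$ takes values in a Euclidean Borel set $\mathcal X_j$ with at least two points. The binary treatment is randomized given $X$. Except in Theorem 4, we treat

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$$

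as known on $\prod_j\mathcal X_j$. It is identified there if every cell has positive probability, or if $\tau$ is continuous and $X$ has full support.

An *additive network* is a finite directed acyclic graph without parallel links, in which every link lies on a directed path from $T$ to $Y$. Each node other than $T$ obeys

$$V_v=\sum_{e=(u,v)}B_eV_u+\varepsilon_v,\qquad V_T=T,\quad V_Y=Y.\tag{2}$$

The mediators $V_v$ are unobserved vectors, and the $B_e$ are bounded matrices that vary across individuals. The integrable errors may depend arbitrarily on one another, on $X$, and on the $B_e$. Sequential ignorability can therefore fail, and one mediator can confound another. With dummy coding, (2) places no restriction on a node whose only parent is categorical. It does require several parents to act additively.

**Assumption 1 (Link-specific moderation).** *Each link $e$ is assigned at most one moderator $X_{j(e)}$, and no moderator occurs twice on a path. There is an unobserved $H$, independent of $X$, such that the $B_e$ are independent given $(H,X)$ and*

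$$\mathbb E[B_e\mid H,X]=F_e(H,X_{j(e)}).$$

For an unmoderated link, $F_e$ depends only on $H$. The variable $H$ lets individual effects be correlated along a path, which invalidates the product of average coefficients (Glynn 2012). One moderator may act on links of many different paths.

The effect of a path $(e_1,\dots,e_r)$ at $x$ is $\mathbb E[F_{e_r}\cdots F_{e_1}]$. Its *signature* is the set $S\subseteq\{1,\dots,d\}$ of moderators on its links. Let $\eta_S$ be the sum of the effects of all paths with signature $S$. We call these paths a *mechanism*. Substitution in (2) gives

$$\tau(x)=\sum_{S}\eta_S(x_S).\tag{3}$$

The natural indirect effect through a node is the sum of the effects of the paths that visit it. Our goal is to recover the terms of (3) from their sum.

### 2.3 Explicit Mediation Analysis

The standard approach assumes sequential ignorability (Imai, Keele and Yamamoto 2010). Alternatives use variation in the effect on a measured mediator (Small 2012; Fu 2024; Faleh, Morelli and Brandt 2026). Fu's assumption is related to those of Kolesár et al. (2015) and Bowden, Davey Smith and Burgess (2015) for invalid instruments.

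Unmeasured mediators have been handled with proxies. Ghassami et al. (2021) identify natural effects from two proxies under unconfoundedness, and Yadav et al. (2026) use high-dimensional surrogates. Wu, Bai and Cui (2026) use proxies for hidden post-treatment confounders. Another route is an experiment that fixes the mediator (Acharya, Blackwell and Sen 2018). We use no post-treatment variable other than $Y$, and no experimental condition needs to block a path.

### 2.4 Implicit Mediation Analysis

Moderation-of-process designs (Spencer, Zanna and Fong 2005) and implicit mediation designs (Bullock and Green 2021) seek evidence that a mechanism operates. Fu and Slough (2024) show that even this qualitative use of a moderator requires exclusion assumptions. Blackwell, Ma and Opacic (2024) establish the limits of tests on intermediate outcomes.

Several earlier ideas are close to ours. A constant plus a product is the two-way model of Tukey (1949) and Mandel (1961). It appears in moderated mediation with a measured mediator (Preacher, Rucker and Hayes 2007). Sternberg (2001) reviews the use of selectively acting factors to reveal hidden mental processes. The closest precedent is Schweickert and Chen (2008), who characterize the processing trees that two such factors can reveal, including the constant-plus-product form. We claim no novelty for the algebra behind (1).

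For scalar series-parallel networks, our problem is related to learning read-once formulas (Bshouty, Hancock and Hellerstein 1995). Our proofs use the commuting projections of Kuo et al. (2010). In that work the projections are given. Here they are unknown and can differ across mechanisms.

## 3 Identification with Heterogeneous Effects

### 3.1 One Mechanism

The first result does not use (2). For arbitrary potential outcomes, write $\tau=\delta+\eta$, where

$$\eta(w,z)=\mathbb E[Y(1,M(1))-Y(1,M(0))\mid W=w,Z=z].$$

**Proposition 1.** *Let $W$ and $Z$ be independent, and let all functions below be square integrable. Suppose that*

1. *$\eta(w,z)=\gamma(w)^\top\beta(z)$, where $\gamma(W)$ and $\beta(Z)$ have an unknown finite dimension $q$ and nonsingular covariance matrices;*
2. *$\delta(w,z)=\delta_1(w)+\delta_2(z)$, with $\operatorname{Cov}(\gamma,\delta_1)=0$ and $\operatorname{Cov}(\beta,\delta_2)=0$.*

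*Then the interaction $\tau-\mathbb E[\tau\mid W]-\mathbb E[\tau\mid Z]+\mathbb E\tau$ has rank $q$. If its singular value decomposition is $\sum_{k}\sigma_ku_k(W)v_k(Z)$, then*

$$\mathbb E\eta=\sum_{k=1}^q\frac{\mathbb E[\tau u_k]\;\mathbb E[\tau v_k]}{\sigma_k}.$$

Condition 2 applies Fu's isolated mechanism assumption to each link. The factorization in condition 1 needs no linear model. For a mediator with values $0,\dots,m$, the individual indirect effect is

$$\sum_{l=1}^m\big[\mathbf 1\{M(1)=l\}-\mathbf 1\{M(0)=l\}\big]\,\big[Y(1,l)-Y(1,0)\big].$$

Let $H$ be a finite-valued hidden confounder independent of $(W,Z)$. Suppose the two brackets are independent given $(H,W,Z)$, with conditional means free of $Z$ and of $W$, respectively. Then $\eta$ factorizes, with one coordinate for each pair of $l$ and a value of $H$.

### 3.2 Any Number of Mechanisms

The intercept in Fu's regression is an average $\sum_k\omega_k\tau_k$ whose signed weights satisfy $\sum_k\omega_k=1$ and $\sum_k\omega_k\gamma_k=0$. These weights describe a synthetic subgroup in which the mechanism is off. The mediator is measured in order to find them. We assume only that such weights exist.

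**Assumption 2 (Gates).** *For each $S$ and each $j\in S$, there is a finite signed measure $\omega_{S,j}$ on $\mathcal X_j$, of total mass one, such that*

$$\int\eta_S(x_S)\,\omega_{S,j}(dx_j)=0\quad\text{for all }x_{S\setminus\{j\}}.$$

We call $\omega_{S,j}$ a *gate*. The gates are *common* if they can be chosen not to depend on $S$. They play a role similar to that of bridge functions in proximal inference (Miao, Geng and Tchetgen Tchetgen 2018).

**Proposition 2.** *Let Assumption 1 hold. Suppose that, for each $j$, every link assigned to $X_j$ has the form $F_e(h,x_j)=\sum_{l=1}^{q_j}C_{el}(h)\phi_{jl}(x_j)$, and that the constant function 1 is not in the span of the $\phi_{jl}$. Then common, finitely supported gates exist.*

For a scalar link with its own moderator and no dependence on $H$, it is enough that the link is not constant. In general, it is enough that the vector $(\phi_{jl})_l$ takes $q_j+1$ affinely independent values.

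From now on, a *decomposition* of $\tau$ is any family $\eta=(\eta_S)$ of bounded measurable functions that satisfies (3) and Assumption 2. It need not come from a network. A signature is *active* if $\eta_S\not\equiv0$.

Write $A+j$ for $A\cup\{j\}$. Fix a reference point $x^0$, and let

$$\Delta_jf(x)=f(x)-f(x_j^0,x_{-j}),\qquad \Delta_A=\prod_{j\in A}\Delta_j,$$

with $\Delta_\emptyset$ the identity. A *contrast* $\Lambda_j$ integrates out $x_j$ against a finite signed measure of mass zero. Consider two conditions.

- **(C1)** No active signature is obtained from another by adding exactly one moderator.
- **(C2)** For every $A$ and all contrasts $\Lambda_j$, if $\sum_{j\notin A}\Delta_A\Lambda_j\eta_{A+j}=0$, then every term of the sum is zero.

Condition (C2) concerns mechanisms that share all but one of their moderators. It says that they respond to the shared moderators in linearly independent ways.

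Call a family of signatures *separated* if any two distinct members satisfy

$$\max\{|S\setminus S'|,\ |S'\setminus S|\}\ge2.$$

This is the defining property of a code that corrects one asymmetric error (Varshamov 1973). A decomposition is separated if its active family is. It then satisfies (C1), and also (C2), because each sum has at most one nonzero term.

**Theorem 1.** *Let $\eta$ be a decomposition of $\tau$.*

*(a) If $\eta$ satisfies (C1) and (C2), it is the only decomposition of $\tau$ that satisfies (C1). Thus $\tau$ determines the number of mechanisms, their signatures, and their effects.*

*(b) If $\eta$ has common gates and violates (C1) or (C2), then $\tau$ has a continuum of decompositions with the same active signatures.*

*(c) Fix a family $\mathcal S$. The map $\eta\mapsto\tau$ is injective on decompositions with active family $\mathcal S$ if and only if $\mathcal S$ is separated.*

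Part (b) explains why the usual analysis is qualitative. With one moderator and a constant direct effect, the signatures are $\emptyset$ and $\{1\}$, which violates (C1). A moderator on the second link changes them to the separated pair $\emptyset$ and $\{1,2\}$.

**Corollary 1 (Unknown network).** *Consider all additive networks that satisfy Assumptions 1 and 2 and in which every link has its own moderator, except possibly an unmoderated link $T\to Y$. Within this class, $\tau$ determines the signature and the effect of every path whose effect is not identically zero.*

**Corollary 2 (Shared moderators).** *Let the active mechanisms be $\eta_S=\prod_{j\in S}f_{S,j}(x_j)$ for $S\in\mathcal S$, with $\eta_\emptyset$ a constant. Suppose that, for each $j$, the bounded functions $1$ and $(f_{S,j})_{S\ni j}$ are linearly independent. Then $\eta$ is the only decomposition of $\tau$ with active family $\mathcal S$ if and only if (C1) holds and at most one member of $\mathcal S$ is a singleton.*

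For example, let treatment intensity $w$ drive two mechanisms:

$$\tau=\delta+\gamma_1(w)\beta_1(z_1)+\gamma_2(w)\beta_2(z_2).$$

The mechanisms can be strongly correlated, in violation of Fu's assumption. Both are identified if $1,\gamma_1,\gamma_2$ are linearly independent and the $\beta_i$ are not constant.

**Remark 1.** If only one mechanism is of interest, the others need no gates. Suppose $S\ne\emptyset$ is known, $\eta_S$ has gates, and $\tau-\eta_S$ is a sum of bounded functions that each omit at least two moderators of $S$. Then $\tau$ determines $\eta_S$. When $|S|=3$, every moderator may have an arbitrary additive influence on the direct effect.

## 4 How to Obtain Link-Specific Moderators?

**Factorial Design.** The researcher crosses the treatment with randomized factors, each aimed at one link. Randomization makes $X$ independent of hidden pre-treatment traits. Whether a factor acts only on its assigned links remains a substantive assumption. This design is close to Fu's proposal to cross treatment variants with subgroups.

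**Index Design.** Traits such as age and education may affect every link. Identification survives if different links weight them differently, even when the weights are unknown.

Let $X\in\mathbb R^p$. An *index network* is an additive network with scalar nodes whose coefficients are independent given $X$ and satisfy

$$\mathbb E[B_e\mid X]=f_e(a_e^\top X).$$

We require that the vectors $a_e$ be linearly independent, and that each $f_e$ be continuous with distinct finite limits at $\pm\infty$. The link $T\to Y$ may instead be constant, and an absent direct link counts as the constant zero.

**Theorem 2.** *Suppose two index networks have the same CATE on $\mathbb R^p$. Then there is a bijection between their indexed links that preserves each $a_e$ up to scale, carries paths to paths, and preserves the effect of every path at every $x$. If the link functions of both networks are real analytic, equality of the CATEs on a nonempty open set suffices.*

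The graph, the indices and the link functions are all unknown. No entry of any $a_e$ has to vanish. The cost is that there must be at least as many continuous covariates as indexed links. The argument uses limits at infinity, in the spirit of uniqueness results for sigmoidal networks (Sussmann 1992), and we claim no estimation rate for this design.

## 5 Estimation and Inference

Formula (1) divides by an interaction, and Proposition 1 divides by an unknown number of singular values. The next result avoids selecting a rank or a set of signatures. For each $j$, let $\Omega_j$ be a nonempty set of unit-mass signed measures with uniformly bounded total variation. Define the seminorm

$$\|f\|_\Omega=\sup_{\omega_1\in\Omega_1,\dots,\omega_d\in\Omega_d}\Big|\int f\,d\omega_1\cdots d\omega_d\Big|.$$

Below, $C_{J,s}$ denotes a constant that depends only on $J$ and $s$.

**Theorem 3.** *Let $\eta$ and $\eta'$ be separated decompositions of $\tau$ and $\tau'$, with gates in the sets $\Omega_j$. Suppose each has at most $J$ active signatures, all of size at most $s$. The two active families may differ. Then*

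$$\max_S\|\eta_S-\eta_S'\|_\Omega\le(1+2J4^s)^{s+1}\,\|\tau-\tau'\|_\Omega.$$

*In particular, if all gates have total variation at most $R$, where $R\ge1$, then*

$$\max_S\|\eta_S-\eta_S'\|_\infty\le C_{J,s}R^s\,\|\tau-\tau'\|_\infty.$$

Any uniform error bound for a CATE estimator therefore transfers to the mechanisms, by fitting such a decomposition to the estimate. For average effects we can do better, because the CATE need not be estimated pointwise.

**Assumption 3 (Factorial experiment).** *We observe $N$ independent copies of $(X,T,Y)$, with $Y\in[0,1]$. The treatment is a fair coin independent of $X$ and the potential outcomes. The moderators are independent, with known laws $\mu_j$ on $\mathcal X_j\subseteq[0,1]$.*

Let $\mu=\prod_j\mu_j$. The targets are the average effects $\theta_S(\eta)=\int\eta_S\,d\mu$.

For $R\ge1$, let $\Omega_j(R)$ consist of the unit-mass measures $w\,d\mu_j$ with $w(y)=1+\nu([y,1])$, where $\nu$ is a signed measure on $[0,1]$ of total variation at most $R$. These are gates with densities of bounded variation. In Proposition 2, such gates exist for some finite $R$ whenever each vector $(\phi_{jl}(X_j))_l$ has a nonsingular covariance matrix (SI A.2).

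For $1\le s\le d$, let $\mathcal D(J,s,R)$ be the class of separated decompositions with at most $J$ active signatures, each of size at most $s$, and with gates in the $\Omega_j(R)$. Put $D_i=(2T_i-1)(2Y_i-1)$ and

$$\epsilon_N=\frac{c_0\sqrt s+\sqrt{2\log(d^s/\alpha)}}{\sqrt N},$$

where $c_0$ is the universal constant specified in SI A.7. The confidence set $\widehat{\mathcal C}$ consists of all $\eta'\in\mathcal D(J,s,R)$ whose sum $\tau'$ satisfies

$$\max_{|A|\le s}\ \sup_{t\in[0,1]^A}\Big|\frac1N\sum_{i=1}^ND_i\mathbf 1\{X_{iA}\le t\}-\int\tau'(x)\mathbf 1\{x_A\le t\}\,d\mu\Big|\le\epsilon_N.$$

**Theorem 4.** *Let Assumption 3 hold.*

*(a) If $\eta\in\mathcal D(J,s,R)$, then $\mathbb P(\eta\in\widehat{\mathcal C})\ge1-\alpha$ for every $N$. Any two members $\eta',\eta''$ of $\widehat{\mathcal C}$ satisfy*

$$\max_S|\theta_S(\eta')-\theta_S(\eta'')|\le C_{J,s}R^s\epsilon_N.$$

*(b) Suppose there are two fair binary moderators and $1\le R\le\sqrt N$. For every estimator $\hat\theta$, some network with decomposition in $\mathcal D(2,2,R)$ satisfies*

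$$\mathbb P\Big(|\hat\theta-\theta_{\{1,2\}}|\ge\frac{R^2}{576\sqrt N}\Big)\ge\frac13.$$

The ranges of the $\theta_S$ over $\widehat{\mathcal C}$ give simultaneous confidence intervals. For fixed $J,s,R,\alpha$ and $d\ge2$, their length is $O(\sqrt{\log d/N})$. This requires no smoothness of the CATE and no bound on the dimension of the mediators or of $H$. An empty confidence set rejects the model.

For the basic two-moderator problem, parts (a) and (b) match: the optimal error is of order $R^2/\sqrt N$. The constant $R$ measures how far one must extrapolate to switch a link off. Weak moderators make it large.

## 6 Illustration: A Hidden Post-Treatment Confounder

Consider five binary moderators and the hypothetical CATE

$$\tau=5+x_1+x_2+x_3+2x_4+5x_5+x_1x_3+2x_1x_4+2x_1x_5+x_2x_5+x_3x_5+x_1x_3x_5.$$

The cubic term and the three quadratic terms in $x_1,x_3,x_5$ determine the product $(x_1+1)(x_3+2)(x_5+1)$. Subtracting it and repeating the step gives

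$$\tau=1+(x_1+1)(2x_4-1)+(x_2+3)(x_5+1)+(x_1+1)(x_3+2)(x_5+1).$$

These four signatures are separated. By Theorem 1, no other decomposition satisfies (C1).

Suppose theory assigns $X_1,\dots,X_5$ to the links $T\to L$, $T\to M$, $L\to M$, $L\to Y$ and $M\to Y$. The four terms are then the direct effect and the effects through $L$ only, through $M$ only, and through both. The last two add up to the natural indirect effect through $M$. Neither $M$ nor its post-treatment confounder $L$ was observed.

## 7 Discussion and Extension

First, the method replaces measurement with assumptions about where moderators act. These are not fully testable. Every $2\times2$ table with a nonzero interaction fits the running example, even if $W$ in fact moderates the direct effect.

Second, the data label a mechanism by its moderators. They do not name its mediators or order its links, and paths with the same signature are merged. If a path is moderated for some hidden types but not for others, Assumption 2 can fail. The unmoderated part then looks like a direct effect.

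Third, the assumptions concern one outcome scale. Fu and Slough (2024) show that a threshold response can create heterogeneity that is absent from the underlying utility. A special regressor (Lewbel 2000) resolves this. Suppose we observe $\mathbf 1\{Y+V>0\}$, where, given $(T,X)$, the observed $V$ has full support and is independent of $Y$. Varying $V$ traces out the conditional law of $Y$, so our identification results apply to its CATE.

Finally, our constants are crude, and computing $\widehat{\mathcal C}$ is a nonconvex problem. We have not shown that the factor $R^s$ is optimal for $s>2$.

## 8 Conclusion

When moderators act on particular links and admit gates, HTEs carry quantitative information about unmeasured mechanisms. One moderator cannot separate a mechanism from a constant direct effect, but two moderators on different links can. The same principle recovers every path effect in an unknown additive network with a separate moderator on each link. Efficient algorithms and networks with interacting mediators remain open problems.

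## References

Acharya, A., M. Blackwell and M. Sen (2018). Analyzing causal mechanisms in survey experiments. *Political Analysis* 26.

Blackwell, M., R. Ma and A. Opacic (2024). Assumption smuggling in intermediate outcome tests of causal mechanisms. arXiv:2407.07072.

Bowden, J., G. Davey Smith and S. Burgess (2015). Mendelian randomization with invalid instruments. *International Journal of Epidemiology* 44.

Bshouty, N., T. Hancock and L. Hellerstein (1995). Learning arithmetic read-once formulas. *SIAM Journal on Computing* 24.

Bullock, J. and D. Green (2021). The failings of conventional mediation analysis and a design-based alternative. *Advances in Methods and Practices in Psychological Science* 4.

Faleh, R., S. Morelli and H. Brandt (2026). Representation learning for semiparametric causal mediation analysis under no essential heterogeneity. arXiv:2607.10540.

Fu, J. (2024). Extracting mechanisms from heterogeneous effects: An identification strategy for mediation analysis. arXiv:2403.04131.

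Fu, J. and T. Slough (2024). Heterogeneous treatment effects and causal mechanisms. arXiv:2404.01566.

Ghassami, A., A. Yang, I. Shpitser and E. Tchetgen Tchetgen (2021). Causal inference with hidden mediators. arXiv:2111.02927.

Glynn, A. (2012). The product and difference fallacies for indirect effects. *American Journal of Political Science* 56.

Imai, K., L. Keele and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25.

Kolesár, M., R. Chetty, J. Friedman, E. Glaeser and G. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics* 33.

Kuo, F., I. Sloan, G. Wasilkowski and H. Woźniakowski (2010). On decompositions of multivariate functions. *Mathematics of Computation* 79.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.

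Mandel, J. (1961). Non-additivity in two-way analysis of variance. *Journal of the American Statistical Association* 56.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Preacher, K., D. Rucker and A. Hayes (2007). Addressing moderated mediation hypotheses. *Multivariate Behavioral Research* 42.

Schweickert, R. and S. Chen (2008). Tree inference with factors selectively influencing processes in a processing tree. *Journal of Mathematical Psychology* 52.

Small, D. (2012). Mediation analysis without sequential ignorability. *Journal of Statistical Research* 46.

Spencer, S., M. Zanna and G. Fong (2005). Establishing a causal chain. *Journal of Personality and Social Psychology* 89.

Sternberg, S. (2001). Separate modifiability, mental modules, and the use of pure and composite measures to reveal them. *Acta Psychologica* 106.

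Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.

Tukey, J. (1949). One degree of freedom for non-additivity. *Biometrics* 5.

Varshamov, R. (1973). A class of codes for asymmetric channels and a problem from the additive theory of numbers. *IEEE Transactions on Information Theory* 19.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, S., Y. Bai and Y. Cui (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

Yadav, H., S. Bo, A. Ghassami and D. Mukherjee (2026). Causal mediation analysis with high-dimensional surrogates. arXiv:2611.03167.

# Supplementary Information

## A Proofs

### A.1 Proof of Proposition 1

Let $\tilde\gamma=\gamma-\mathbb E\gamma$ and $\tilde\beta=\beta-\mathbb E\beta$. By independence and the additivity of $\delta$, the interaction equals $\tilde\gamma(W)^\top\tilde\beta(Z)$. Each factor has $q$ linearly independent coordinates in $L^2$. The interaction therefore has rank $q$, and $u=(u_k)$ and $v=(v_k)$ are orthonormal bases of the two spans.

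Write $\tilde\gamma=A_1u$ and $\tilde\beta=A_2v$ with invertible matrices $A_1,A_2$. Then $A_1^\top A_2=\operatorname{diag}(\sigma_k)$.

The vector $u$ has mean zero, is uncorrelated with $\delta_1$, and is independent of $Z$. Hence

$$\mathbb E[\tau u]=\mathbb E[u\gamma^\top]\,\mathbb E\beta=A_1^\top\mathbb E\beta.$$

Likewise $\mathbb E[\tau v]=A_2^\top\mathbb E\gamma$. The sum in the proposition equals

$$(\mathbb E\gamma)^\top A_2(A_1^\top A_2)^{-1}A_1^\top\mathbb E\beta=(\mathbb E\gamma)^\top\mathbb E\beta=\mathbb E\eta.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

On the span of $1$ and the $\phi_{jl}$, there is a linear functional that sends $1$ to $1$ and each $\phi_{jl}$ to $0$. Point evaluations span the dual of any finite-dimensional space of functions. The functional is therefore integration against a finitely supported measure $\omega_j$ of mass one.

This measure annihilates $F_e(h,\cdot)$ for every $h$ and every link assigned to $X_j$. A path whose signature contains $j$ has exactly one such link, and its effect is linear in that link. So $\omega_j$ is a common gate.

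For the claim in Section 5, suppose $\phi_j=(\phi_{jl})_l$ has a nonsingular covariance matrix. The vectors

$$\mathbb E\big[(1,\phi_j(X_j))\,\mathbf 1\{X_j\le t\}\big],\qquad t\in[0,1],$$

span $\mathbb R^{q_j+1}$. Otherwise a nontrivial affine function of $\phi_j$ would integrate to zero over every $[0,t]$, and so would vanish almost surely. Thus $(1,0,\dots,0)$ is a finite combination of these vectors. The same combination of indicators is a gate density of the required form. $\blacksquare$

### A.3 Proof of Theorem 1

For a unit-mass measure on $\mathcal X_j$, let $P$ be the operator that integrates out $x_j$ against it, and let $Q=I-P$. Each $\Delta_j$ is an operator of type $Q$. We use three facts.

- **(F1)** Operators in different coordinates commute, by Fubini's theorem.
- **(F2)** $Q$ annihilates every function that does not depend on $x_j$.
- **(F3)** For two measures in the same coordinate, $PP'=P'$ and hence $QQ'=Q$.

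Write $P_{S,j}$ and $Q_{S,j}$ for the operators of the gate $\omega_{S,j}$, choosing arbitrary gates when $S$ is inactive. For $A\subseteq S$, put $Q_{S,A}=\prod_{j\in A}Q_{S,j}$ and $Q_S=Q_{S,S}$. Then $Q_{S,A}\eta_S=\eta_S$. Primes denote the operators of a second decomposition.

**(a)** Let $\eta'$ be a decomposition of $\tau$ that satisfies (C1). We use downward induction on $k$. Suppose $\eta_S=\eta'_S$ whenever $|S|>k$, so that

$$\sum_{|U|\le k}(\eta_U-\eta_U')=0.\tag{4}$$

Fix $S$ with $|S|=k$. Every other set in (4) omits an element of $S$. Applying $Q_S$ or $Q'_S$ to (4) and using (F2) gives

$$\eta_S=Q_S\eta_S',\qquad\eta_S'=Q_S'\eta_S.\tag{5}$$

The same sets of size $k$ are therefore active in both decompositions. If $S$ is inactive or $k=0$, (5) already gives $\eta_S=\eta'_S$.

Otherwise, fix $j\in S$ and let $A=S\setminus\{j\}$. By (C1), $A$ is inactive in both decompositions. Applying $\Delta_A$ to (4) leaves

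$$\sum_{i\notin A}\Delta_A(\eta_{A+i}-\eta'_{A+i})=0.$$

By (5) for the set $A+i$, together with (F3),

$$\Delta_A\eta'_{A+i}=\Delta_AQ'_{A+i,i}\,\eta_{A+i}.$$

The $i$th term of the sum is therefore

$$\Delta_AP'_{A+i,i}\,\eta_{A+i}=\Delta_A\big(P'_{A+i,i}-P_{A+i,i}\big)\eta_{A+i}.$$

The difference of the two operators is a contrast, so (C2) makes every term zero. In particular, $\Delta_AP'_{S,j}\eta_S=0$.

Now apply $Q_{S,A}$. It absorbs $\Delta_A$ by (F3), commutes with $P'_{S,j}$, and fixes $\eta_S$. Hence $P'_{S,j}\eta_S=0$. This holds for every $j\in S$, so (5) gives $\eta'_S=Q'_S\eta_S=\eta_S$.

**(b)** Let $\omega_j$ be common gates. Take $j\notin A$ and a contrast $\Lambda_j$ with measure $\lambda_j$, and put $g_j=\Lambda_j\eta_{A+j}$. This function depends only on $x_A$ and is annihilated by $\omega_i$ for each $i\in A$.

For every real $t$, the function $\eta_{A+j}-tg_j$ has gates. For $i\in A$ take $\omega_i$. For $j$ take $\omega_j+t\lambda_j$, which has mass one and integrates the function to $tg_j-tg_j=0$.

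Suppose (C1) fails, with $A$ and $A+j$ both active. A nonzero function with a gate in coordinate $j$ must depend on $x_j$. So some difference of point masses gives $g_j\ne0$. Replace $(\eta_A,\eta_{A+j})$ by

$$(\eta_A+tg_j,\ \eta_{A+j}-tg_j).$$

Suppose instead that (C2) fails, so that $\sum_j\Delta_Ag_j=0$ with some $g_j\ne0$. Applying the common operators $Q$ for all coordinates in $A$ gives $\sum_jg_j=0$. Replace each $\eta_{A+j}$ by $\eta_{A+j}-tg_j$.

In both cases we obtain distinct decompositions of $\tau$. The active family is unchanged for all but finitely many $t$.

If $\eta$ comes from a network satisfying Assumption 1, so do these alternatives. Give each path its own chain of mediators. On chains with signature $A+j$, subtract $t\int F_e(H,y)\lambda_j(dy)$ from the link assigned to $X_j$. In the (C1) case, also add a copy of each such chain in which that link is unmoderated and equals the subtracted term. An extra mediator can be inserted to avoid parallel links.

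**(c)** If $\mathcal S$ is separated, part (a) applies. If not, $\mathcal S$ contains a pair $A,\ A+j$ or a pair $A+i,\ A+j$.

For each $l$, let $\phi_l$ be the indicator of one point of $\mathcal X_l$. Set $\eta_S=\prod_{l\in S}\phi_l$ for $S\in\mathcal S$. Point masses at zeros of the $\phi_l$ are common gates. The first kind of pair violates (C1). The second violates (C2), using contrasts with $\Lambda_i\phi_i=1$ and $\Lambda_j\phi_j=-1$. Part (b) completes the proof. $\blacksquare$

### A.4 Proofs of Corollaries 1 and 2 and Remark 1

*Corollary 1.* The symmetric difference of two distinct paths from $T$ to $Y$ is a nonempty set of links in which every node has even degree. It therefore contains an undirected cycle. The graph is acyclic and has no parallel links, so this cycle has at least three links. One of the two paths thus has at least two links that the other lacks.

If the direct link is unmoderated, its signature is empty, while every other path has at least two moderators. The signatures are therefore distinct and separated in all cases. Apply Theorem 1(a). $\blacksquare$

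*Corollary 2.* Common gates exist by the argument in A.2. By Theorem 1(a) and (b), it remains to check (C2).

For $A=\emptyset$, each active singleton contributes an arbitrary constant. So (C2) holds at $A=\emptyset$ exactly when there is at most one active singleton.

For $A\ne\emptyset$, the active terms have the form $c_j\prod_{i\in A}\Delta_if_{A+j,i}$. Fix $i_0\in A$. The functions $\Delta_{i_0}f_{A+j,i_0}$ are linearly independent as $j$ varies, and the remaining factors are nonzero functions of other coordinates. A zero sum therefore forces every $c_j=0$. $\blacksquare$

*Remark 1.* Let $\eta_S$ and $\eta'_S$ be two candidates, and put $h=\eta_S-\eta'_S$. Then $h$ is a sum of functions that each omit two moderators of $S$. By (F2), $Q'_Sh=0$, and for each $j\in S$,

$$0=P'_{S,j}Q_{S,S\setminus\{j\}}h=P'_{S,j}\eta_S.$$

Hence $\eta_S=Q'_S\eta_S=Q'_S\eta'_S=\eta'_S$. $\blacksquare$

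### A.5 Proof of Theorem 2

In the analytic case, equality on an open set implies equality on $\mathbb R^p$. So assume the latter.

Let $\mathcal P(y)=\sum_{\pi}\prod_{e\in\pi}y_e$, where the sum is over paths and the value of a constant direct link is substituted. Then $\tau(x)=\mathcal P\big((f_e(a_e^\top x))_e\big)$. For every $v\in\mathbb R^p$, the limit

$$L_v(x)=\lim_{r\to\infty}\tau(x+rv)$$

exists. Let $\mathcal B$ be the set of $v$ for which $L_v$ is not constant. It is determined by $\tau$. If no $a_e^\top v$ vanishes, every link tends to a limit that does not depend on $x$. Hence $\mathcal B\subseteq\bigcup_ea_e^\perp$.

Fix an indexed link $e$. The polynomial $\partial\mathcal P/\partial y_e$ is nonzero, because $e$ lies on a path and distinct paths give distinct monomials. It is affine in each remaining variable. It therefore cannot vanish on the whole grid

$$\prod_{e'\ne e}\{f_{e'}(-\infty),f_{e'}(+\infty)\}.$$

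Choose a grid point where it is nonzero. By linear independence, a nonempty relatively open set of $v\in a_e^\perp$ gives the corresponding signs of the $a_{e'}^\top v$. For these $v$,

$$L_v(x)=b\,f_e(a_e^\top x)+b'\quad\text{with }b\ne0,$$

so $v\in\mathcal B$.

Thus $\mathcal B$ has nonempty relative interior in each $a_e^\perp$. In any other hyperplane through the origin it does not, since there it lies in finitely many proper subspaces. So $\tau$ determines the hyperplanes $a_e^\perp$.

Match the links of the two networks accordingly, and rescale the arguments of the link functions so that the vectors $a_e$ agree. The map $x\mapsto(a_e^\top x)_e$ is surjective. The two CATEs therefore agree as functions of the indices, which we now treat as moderators.

Each link function is bounded and nonconstant, so it has a two-point gate. Each path effect is a product of nonzero functions of distinct indices, so it is not identically zero. The only possible exception is a constant direct link. Corollary 1 now gives the result. $\blacksquare$

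### A.6 Proof of Theorem 3

Choose all gates in the sets $\Omega_j$, including those of inactive signatures. By the definition of the seminorm, each associated operator satisfies $\|Pf\|_\Omega\le\|f\|_\Omega$, and hence $\|Qf\|_\Omega\le2\|f\|_\Omega$. Put

$$h_k=\sum_{|U|\le k}(\eta_U-\eta'_U),\qquad e_k=\|h_k\|_\Omega.$$

Then $e_s=\|\tau-\tau'\|_\Omega$. We claim that

$$\|\eta_S-\eta'_S\|_\Omega\le4^ke_k\quad\text{whenever }|S|=k.\tag{6}$$

This is immediate for $k=0$. For $k\ge1$, (F2) gives

$$Q_Sh_k=\eta_S-Q_S\eta_S',\qquad Q_S'h_k=Q_S'\eta_S-\eta_S'.$$

If $S$ is inactive in either decomposition, one of these identities proves (6).

Suppose $S$ is active in both. Fix $j\in S$ and let $A=S\setminus\{j\}$. By separation, neither decomposition has another active set of size at most $k$ that contains $A$. Hence

$$P'_{S,j}Q_{S,A}h_k=P'_{S,j}\big(\eta_S-Q_{S,A}\eta'_S\big)=P'_{S,j}\eta_S,$$

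so $\|P'_{S,j}\eta_S\|_\Omega\le2^{k-1}e_k$. Write $S=\{j_1,\dots,j_k\}$. The telescoping identity

$$I-Q_S'=\sum_{r=1}^k\Big(\prod_{l<r}Q'_{S,j_l}\Big)P'_{S,j_r}$$

gives $\|\eta_S-Q'_S\eta_S\|_\Omega\le(2^k-1)2^{k-1}e_k$. Adding the bound $\|Q'_S\eta_S-\eta'_S\|_\Omega\le2^ke_k$ proves (6).

At most $2J$ sets are active in either decomposition, so (6) gives $e_{k-1}\le(1+2J4^k)e_k$. Iterating proves the first inequality of the theorem.

For the second, let $\Omega_j$ contain all unit-mass measures of total variation at most $R$. It includes the point masses, so $\|\cdot\|_\infty\le\|\cdot\|_\Omega$. Let $f=\tau-\tau'$. For any probability measures $\rho_j$,

$$\int f\prod_jd\omega_j=\sum_A\int f\prod_{j\in A}d(\omega_j-\rho_j)\prod_{j\notin A}d\rho_j.\tag{7}$$

Each $\omega_j-\rho_j$ has mass zero. A term therefore vanishes unless $A$ lies inside an active signature of $\eta$ or $\eta'$. At most $2J2^s$ terms remain, each bounded by $(2R)^s\|f\|_\infty$. $\blacksquare$

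### A.7 Proof of Theorem 4

**(a) Coverage.** We have $|D_i|\le1$ and $\mathbb E[D_i\mid X_i]=\tau(X_i)$.

We use the following bound (Vershynin 2018, Theorem 8.3.23). For a class of sets with VC dimension at most $s$, the expected maximal deviation between empirical and true probabilities is at most $C\sqrt{s/N}$, where $C$ is universal. Set $c_0=2C$.

Fix $A$ with $|A|=s$, and write

$$D=\int_0^1\big(\mathbf 1\{D>u\}-\mathbf 1\{D<-u\}\big)\,du.$$

The orthants $\{X_A\le t\}$, intersected with any fixed event, have VC dimension at most $s$. At the true $\tau$, the supremum over $t$ in the definition of $\widehat{\mathcal C}$ therefore has expectation at most $c_0\sqrt{s/N}$.

Changing one observation changes this supremum by at most $2/N$. By the bounded differences inequality, it exceeds its mean by $u$ with probability at most $e^{-Nu^2/2}$. A union bound over at most $d^s$ sets $A$ gives coverage. Smaller sets $A$ are included by setting coordinates of $t$ equal to one.

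**Length.** Let $f=\tau'-\tau''$ for two members of $\widehat{\mathcal C}$. Then

$$\Big|\int f\,\mathbf 1\{x_A\le t\}\,d\mu\Big|\le2\epsilon_N\quad\text{for all }|A|\le s\text{ and all }t.$$

Take $\Omega_j=\Omega_j(R)$ and apply (7) with $\rho_j=\mu_j$. The density of $\omega_j-\mu_j$ is $\int\mathbf 1\{x_j\le t_j\}\,\nu_j(dt_j)$. By Fubini's theorem, each nonzero term of (7) is at most $2R^s\epsilon_N$ in absolute value. Hence $\|f\|_\Omega\le4J2^sR^s\epsilon_N$.

Since $\mu_j\in\Omega_j(R)$, we have $|\theta_S(\eta')-\theta_S(\eta'')|\le\|\eta_S'-\eta_S''\|_\Omega$. Theorem 3 completes the proof.

**(b)** Put $\xi_j=2X_j-1$, $r=R/3$ and $b=1/(16\sqrt N)$. For $k=1,2$, consider the network

$$M=(\xi_1+r/k)\,T,\qquad Y=kb\,(\xi_2+r/k)\,M-(br^2/k)\,T+\varepsilon.$$

Here $\varepsilon$ is independent of $(X,T)$, with density $g(y)=4\cos^2(2\pi(y-\tfrac12))$ on $[\tfrac14,\tfrac34]$.

The active signatures are $\emptyset$ and $\{1,2\}$. The function $1-(r/k)\xi_j$ is a gate density. Since $-\xi_j=2\cdot\mathbf 1\{X_j\le0\}-\mathbf 1\{X_j\le1\}$, its measure $\nu$ has total variation $3r/k\le R$. Both decompositions therefore lie in $\mathcal D(2,2,R)$.

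The CATEs and average mediated effects are

$$\tau_k=b\,(k\xi_1\xi_2+r\xi_1+r\xi_2),\qquad\theta_k=br^2/k.$$

We have $|\tau_k|\le2b(1+r)\le1/6$, so $Y=T\tau_k+\varepsilon$ lies in $[0,1]$.

The two laws differ by a shift of size $b$ in the treated arm. The function $\sqrt g$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt g)')^2=4\pi^2$. So the squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_2})^2$ is at most $2\pi^2b^2$ for one observation. For $N$ observations it is at most $2\pi^2/256<1/9$. The total variation distance between the two samples is therefore below $1/3$.

It follows that any estimator errs by at least

$$\frac{\theta_1-\theta_2}{2}=\frac{R^2}{576\sqrt N}$$

with probability at least $(1-1/3)/2=1/3$ under one of the two networks. $\blacksquare$
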